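# ON THE MAXIMAL ORDER OF NEWTON-TYPE METHODS THAT CONVERGE UNDER THE KANTOROVICH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider affine invariant iterative methods without memory that are built, by fixed algebraic operations, from finitely many values and derivatives of an operator. We call such a method a *Kantorovich method* if it converges for $t^2=0$ and, for arbitrary norms, whenever Kantorovich's parameter satisfies $h<1/2$. We first prove a converse of the majorant principle: every Kantorovich method is majorized by its own iterates on Kantorovich's quadratic polynomial. We then find the exact maximal order of a Kantorovich method that uses $k$ values of the operator and derivatives at $m$ points. It is the largest product $(k_1+1)\cdots(k_m+1)$ over nonnegative integers with $k_1+\cdots+k_m=k$. Hence the largest efficiency index in this class is $3^{1/3}$, and no method of order three with a single operator value belongs to the class. If convergence is required only for $h\le h_0$, where $h_0<1/2$, a single value allows every order.

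*2020 Mathematics Subject Classification.* 65J15, 65H10, 47J25.

*Key words and phrases.* Newton-type methods, Banach space, semilocal convergence, majorant principle, order barrier, efficiency index.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F:X\to Y$. This paper deals with iterative methods for the equation

$$F(x)=0, \tag{1.1}$$

and with guarantees of convergence that do not require knowledge of the solution. The classical guarantee rests on the following hypotheses.

**Conditions 1.1.** *The operator $F$ is of class $C^\infty$, $F'(x_0)^{-1}\in\mathcal L(Y,X)$, and there are $\eta\ge0$, $M>0$ with*

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}F''(x)\|\le M\quad(x\in X),\qquad h=M\eta<\tfrac12 .$$

No bound is placed on derivatives beyond the second. Taking $F$ smooth and globally defined only strengthens the necessary conditions that we prove.

By Kantorovich's theorem [6], [11], $F$ has exactly one zero $x^\star$ in the open ball $U(x_0,1/M)$, and Newton's method converges to it. Moreover $\|x^\star-x_0\|\le t^\star$, where $t^\star$ is the smaller zero of

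$$f(t)=\tfrac M2t^2-t+\eta. \tag{1.2}$$

The proof compares the iterates for $F$ with those for $f$. This is the majorant principle.

Weerakoon and Fernando [21], and Frontini and Sormani [7], derived methods of order three from quadrature rules. The trapezoidal rule gives

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n). \tag{NTM}$$

Wu and Zhao [22] applied the majorant principle to (NTM). In the affine invariant form due to Argyros and Hilout [1], their criterion is

$$\Big(M+\frac{5N}{3M}\Big)\eta\le\frac12, \tag{1.3}$$

where $N$ is a Lipschitz constant of $F'(x_0)^{-1}F''$. The paper [1] goes on to look for weaker criteria, and the one it finds still contains $N$. The variation of $F''$ also enters the majorant theorems for methods of Halley and Chebyshev type [8], [15].

Such results leave open whether the extra term comes from the method or from the proof. We therefore ask what a method must satisfy in order to converge under Conditions 1.1 alone, and how fast it can then be.

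**Definition 1.2.** A *method* is a finite list of instructions, the same for all $X,Y,F$. From a point $P_0=x$ it produces vectors in $X$ or $Y$, bounded linear operators between these spaces, and points $P_1,\dots,P_s$. The points $P_j$ are called *nodes*. Each instruction acts on objects already produced, in one of four ways:

- (I1) evaluate $F(P_j)$;
- (I2) evaluate an operator $F^{(r)}(P_j)(d_1,\dots,d_{r-1},\cdot)$, where $r\ge1$;
- (I3) form a linear combination of vectors or of operators with fixed real coefficients, compose two operators, apply an operator to a vector, or invert an operator;
- (I4) form a new node $x+d$.

The list begins by evaluating and inverting $F'(x)$, and ends with the next iterate $P_s$. A step is *defined* if all its inverses exist. We write $k$ for the number of instructions (I1), and $m$ for the number of nodes at which (I2) is used.

Let $\{t_n\}$ be the iterates for (1.2) from $t_0=0$. The method has *order* (at least) $p$ if $t^\star-t_1=O(\eta^p)$ as $\eta\to0$ with $M$ fixed. Local order $p$ in the usual sense implies this.

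**Definition 1.3.** A method is a *Kantorovich method* if:

- (K1) under Conditions 1.1 its iterates are always defined and converge to $x^\star$;
- (K2) for $F(t)=t^2$, its iterates from $t=1$ are all defined and converge to $0$.

Condition (K2) is a single instance of the boundary case $h=1/2$. Our constructions add only finitely many dimensions to a given space. So all results remain true if every space, including those in (K1), is taken to be finite-dimensional.

In Section 2 we show that every Kantorovich method is majorized by $\{t_n\}$. In Section 3 we deduce the exact maximal order for every $k$ and $m$. It is attained by Newton's method with an occasionally updated derivative. That scheme is due to Traub [20] and Shamanskii [18], and its convergence under Kantorovich's condition is known; see Dennis [5] and Potra and Pták [17]. The new assertion is that no Kantorovich method does better.

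The closest earlier upper bounds concern local convergence only. The Kung–Traub bound $2^{d-1}$ for $d$ evaluations [14] was recently proved by Colbrook [4], and Castro Marín [3] treats systems. Those results allow arbitrary decision rules. For Kantorovich methods we obtain $3^{d/3}$, with $d=k+m$.

The barriers of Spijker [19] and Kraaijevanger [13], for time integrators that are contractive in all norms, are similar in spirit. We borrow equivariance under noninvertible affine maps from [16], and triangular test systems from the theory of order conditions [2]. Chains of functions that are flat near zero also occur in oracle lower bounds, for example in [9].

## 2. Semilocal Convergence Analysis I: The Converse of the Majorant Principle

The main result of this section is the following.

**Theorem 2.1.** *Assume Conditions 1.1. Let $\{x_n\}$ and $\{t_n\}$ be generated by the same Kantorovich method, for $F$ from $x_0$ and for $f$ from $0$. Then, for all $n\ge0$,*

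$$\|x_n-x_0\|\le t_n,\qquad \|x^\star-x_n\|\le t^\star-t_n. \tag{2.1}$$

To prove it, we record a violation of (2.1) in an additional unknown. We then amplify that unknown until an iterate leaves $\overline U(x_0,1/M)$. Four lemmas are needed.

**Lemma 2.2.** *Every method has the following properties.*

(a) *Let $\tilde F\circ\alpha=\beta\circ F$ near the nodes $P_0,\dots,P_{j-1}$ of a step for $F$, where $\alpha$ is continuous affine and $\beta$ is bounded linear. If the step for $\tilde F$ is defined at $\alpha(P_0)$, its $j$-th node is $\alpha(P_j)$.*

(b) *Let the step for $F$ be defined at $z$, and let $\hat F(z,v)=(F(z),a(z)v-\phi(z))$, where $v\in\mathbb R$ and $a,\phi$ are smooth. Whether the step for $\hat F$ is defined at $(z,v)$ depends on neither $v$ nor $\phi$. If it is defined, the last coordinate of $P_j$ is a linear function of $v$ and of the data of $\phi$ requested before $P_j$ is formed. Here "data" means values for (I1) and derivatives of positive order for (I2).*

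(c) *If $F_\varepsilon(x)$ is smooth in $(\varepsilon,x)$, the step is defined on an open set of pairs $(\varepsilon,x)$, and its nodes are continuous there.*

*Proof.* Use induction on the instructions.

In (a), the linear part of $\alpha$ and the map $\beta$ carry corresponding vectors to each other and intertwine corresponding operators. This holds for (I1) and (I2) by the chain rule, and is preserved by (I3) and (I4).

In (b), every operator is block lower triangular, and its upper left block is the corresponding operator for $F$. Its lower right entry is independent of $v$ and $\phi$; for (I2) it is $a^{(r-1)}(P_j)(d_1,\dots,d_{r-1})$. The off-diagonal blocks and the last coordinates of vectors are linear in $v$ and the data. These properties are again preserved by (I3) and (I4).

Part (c) follows from the continuity of inversion. □

From now on, fix a Kantorovich method. By (K1), its step for $F(t)=t$ is defined and multiplies $t$ by a number $\rho_0$ with $|\rho_0|<1$. At a simple zero of any operator, all vectors vanish and the same inverses occur as for a linear equation. The step is therefore defined there. By (c), under Conditions 1.1 *all the nodes* converge to $x^\star$.

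By (K2) and scaling, the step for $\delta^2/2$ is defined at each $\delta\neq0$. Its nodes are $\sigma_j\delta$, with constants $\sigma_j$, and $\rho=\sigma_s$ satisfies $0<|\rho|<1$.

The lower right entries in the proof of (b) show that the step for $\hat F$ is defined in two cases:

- when $a=1$;
- when $a=\delta$ is a continuous affine function, $\delta(z)\ne0$, and $\delta^2/2=\beta\circ F$ for a bounded linear functional $\beta$.

Applying (a) to the maps $\delta\mapsto(\delta,c\delta)$, we get

$$\text{the nodes for }(\delta^2/2,\ \delta v)\text{ from }(\delta,v),\ \delta\ne0,\text{ are }\sigma_j\,(\delta,v). \tag{2.2}$$

Call a problem *normal* if $x_0=0$ and

$$F(x)=x-b-G(x),\qquad G(0)=0,\quad G'(0)=0,\quad \|G''\|\le1,\quad \|b\|\le\tfrac12 .$$

Conditions 1.1 reduce to this form on replacing $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$ and multiplying the norm by $M$. We write $\oplus_1$ and $\oplus_\infty$ for direct sums with the sum norm and the maximum norm. On an $\oplus_1$-sum, a bilinear bound need only be checked on pairs of vectors taken from the summands.

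**Lemma 2.3.** *In a normal problem, every iterate that is defined has norm at most $1$. In particular, $0<\rho<1$.*

*Proof.* Suppose $\|x_n\|>1$. By Lemma 2.2(c) we may assume $\|b\|<1/2$. Choose $\ell\in X^*$ with $\|\ell\|\le1$ and $\ell(x_n)=1$. The problem $(F(x),(1-\ell(x))v)$ on $X\oplus_1\mathbb R$ is normal and satisfies Conditions 1.1. Its derivative at the $n$-th iterate is singular, contrary to (K1).

For the last assertion take $F(t)=t-\frac12-\frac12t^2$, whose first iterate is $1-\rho$. □

The next lemma shows that no method can erase every perturbation placed along its orbit. Its setting is as follows. Let $F:Z\to Z$ be smooth, and let $\delta$ be a continuous affine function with $\delta^2/2=\beta\circ F$ for some $\beta\in Z^*$. Assume that $\delta(z_0)\ne0$, that all iterates $z_n$ are defined, and that the nodes converge to a point $z^\star$. Let $\psi\in Z^*$, and let $J\subset\mathbb R$ be a closed set containing $\psi(z^\star)$.

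A *tower* is a system

$$F(z)=0,\qquad \delta(z)v_i-\phi_i(z,v_1,\dots,v_{i-1})=0\quad(1\le i\le r),$$

started at $(z_0,0)$, with *admissible* functions $\phi_i$. This means that $\phi_i$ is smooth, has a bounded second derivative, and for some $\gamma>0$ vanishes on the set

$$\operatorname{dist}(\psi(z),J)<\gamma,\qquad |v_l|<\gamma\quad(l<i). \tag{2.3}$$

All iterates of a tower are defined, by the second case listed above.

**Lemma 2.4.** *If $\psi(z_n)\notin J$ for some $n$, there are a tower and a constant $c\ne0$ such that, at all sufficiently late nodes,*

$$v_1=\dots=v_{r-1}=0,\qquad v_r=c\,\delta .$$

*Proof.* Suppose not. Then in every tower $v=0$ at all late nodes. Indeed, if this holds for $v_1,\dots,v_{i-1}$, then $\phi_i$ vanishes near all late nodes, and (2.2) gives $v_i=c\delta$ there. If $c\neq0$, the tower truncated at $v_i$ would satisfy the lemma.

Number the nodes consecutively, so that $P_{ns}$ is the $n$-th iterate, and put $I=\psi^{-1}(J)\times\{0\}$. Call an index $a$ *free* if $P_a\notin I$ in some tower. Write $a\sim b$ if $P_a=P_b$ in every tower, and let $\tau(a)$ be the least index equivalent to $a$.

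Two towers can be stacked, with separate unknowns, into a tower that projects onto both. Let $A$ be a finite set of free indices. Stacking gives a tower with $P_a\notin I$ for all $a\in A$. Its nodes converge to a point of $I$, so each such $P_a$ is visited only finitely often. After finitely many further stackings, $P_b=P_a$ with $a\in A$ holds only when $b\sim a$. We call such a tower *separating* for $A$.

Let $\ell$ be a continuous affine function on the space of a separating tower. There is an admissible $\phi_A$ that equals $\delta\ell$ near the points $P_a$, $a\in A$, and vanishes near all nodes different from them. To construct it, multiply $\delta\ell$ by a sum of smooth bump functions of finitely many affine functions, among them $\psi$, $\delta$, $\ell$ and the $v_i$. A small support in $(\psi,v)$ gives admissibility and excludes all but finitely many nodes. Finitely many further functionals separate the remaining ones.

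*Claim. If $a=ns$ is free and $a\le b\le a+s$, then $b$ is free and $\tau(b)\ge\tau(a)$.*

We use induction on $b$. There is nothing to prove if $b\sim a$. Otherwise take a separating tower for $A=\{a,\dots,b-1\}$, choose $\ell$ with $\ell(P_a)=0$ and $\ell(P_b)=1$, and append the equation $\delta w-\phi_A=0$.

By the induction hypothesis, $\phi_A$ vanishes near $P_e$ for every $e<\tau(a)$. Hence $w(P_e)=0$ for $e\le\tau(a)$. Since $a\sim\tau(a)$, also $w(P_a)=0$. Near $P_a,\dots,P_{b-1}$ the new equation is $\delta(w-\ell)=0$. Lemma 2.2(a) and (2.2) give

$$(w-\ell)(P_b)=\sigma_{b-a}(w-\ell)(P_a)=0,\qquad\text{so}\qquad w(P_b)=1. \tag{2.4}$$

Thus $b$ is free and $\tau(b)>\tau(a)$. This proves the claim.

By hypothesis some $a=ns$ is free. Put $b=a+s$. Then $b\not\sim a$, because $\rho\ne1$, and the construction above gives (2.4). Applying the claim to all later steps gives $\tau(e)\ge\tau(b)$ for $e\ge b$.

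Now replace $\phi_A$ by $\phi_{A'}$, with the same $\ell$, where $A'=\{e\in A:\tau(e)<\tau(b)\}$. The two functions agree near $P_e$ for every $e<\tau(b)$. So in the new tower we still have $w(P_b)=w(P_{\tau(b)})=1$. But $\phi_{A'}$ vanishes near $P_e$ for all $e\ge b$. By (2.2), $w=\delta/\delta(P_b)$ at all these nodes. This contradicts the first paragraph. □

**Lemma 2.5.** *In every normal problem with $\|b\|<1/2$,*

$$\|x_n\|\le1-\rho^n,\qquad \|x^\star-x_n\|\le\rho^n\qquad(n\ge0). \tag{2.5}$$

*Proof.* After multiplying the norm by a number slightly larger than $1$, we may assume $\|G''\|\le\theta<1$. Suppose that (2.5) fails for some $n$.

*Step 1: recording the violation.* On $Z=X\oplus_\infty\mathbb R$ consider the system

$$\big(F(x),\ t-\tfrac12-\tfrac12t^2\big),$$

and put $\delta=1-t$. Its iterates are $z_n=(x_n,1-\rho^n)$, and its nodes converge to $z^\star=(x^\star,1)$.

There is $\ell\in X^*$ with $\|\ell\|<1$ such that $\ell(x_n)<-(1-\rho^n)$ or $\ell(x_n-x^\star)>\rho^n$. Put $\psi(x,t)=t+\ell(x)$ and $J=[0,\psi(z^\star)]$. Then $\psi(z_n)\notin J$. Take the tower given by Lemma 2.4. We shall perturb it into a normal problem.

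Let $S=\{(x,1):\|x\|\le1\}$. The unit ball of $Z$ is the convex hull of $S\cup(-S)$, and $\psi\ge1-\|\ell\|>0$ on $S$. Choose a smooth $\kappa$ that vanishes near $J$, with $0\le\kappa''\le1$, and with $\kappa''=1$ at distance at least $\gamma$ from $J$. Set

$$K_i=C\Big(\kappa(\psi)+\sum_{l<i}\big[\kappa(\psi+Dv_l)+\kappa(\psi-Dv_l)\big]\Big).$$

If $D$ is large, then at every point outside (2.3) one of the arguments of $\kappa$ has distance at least $\gamma$ from $J$. For large $C$ we therefore have, everywhere,

$$K_i''(d,d')\ge|\phi_i''(d,d')|\qquad(d,d'\in S). \tag{2.6}$$

All $K_i$ and $\phi_i$ have bounded second derivatives and vanish near $(0,0)$ and near $(z^\star,0)$.

For $\varepsilon>0$ put $\lambda_i=\varepsilon^{3^i}$, $c_i=1-\varepsilon$ for $i<r$, and $c_r=1$. Give $Z\times\mathbb R^r$ the norm $\|z\|+\sum\lambda_i|v_i|$. Consider the problem with constant term $(b,\frac12,0)$ and nonlinear part

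$$G_\varepsilon=\Big(G(x),\ \ \tfrac12t^2-\sum_i\lambda_iK_i,\ \ (c_itv_i+\phi_i)_{i\le r}\Big). \tag{2.7}$$

It is normal for small $\varepsilon$. Indeed, with $e_j$ the basis vectors of $\mathbb R^r$, there are three cases.

- For $d,d'\in S$, we have $1-\sum\lambda_iK_i''(d,d')\ge\theta$. So (2.6) gives
$$\|G_\varepsilon''(d,d')\|=1-\sum\lambda_iK_i''(d,d')+\sum\lambda_i|\phi_i''(d,d')|\le1.$$
- For $d\in S$, the norm of $G_\varepsilon''(d,e_j/\lambda_j)$ is $1$ if $j=r$. For $j<r$ it is $1-\varepsilon+O(\lambda_{j+1}/\lambda_j)<1$.
- For $i\le j$, the norm of $G_\varepsilon''(e_i/\lambda_i,e_j/\lambda_j)$ is $0$ if $j=r$. For $j<r$ it is $O(\lambda_{j+1}/\lambda_j^2)=O(\lambda_j)$.

At $\varepsilon=0$ the equations are those of the tower.

*Step 2: the record persists.* There are a neighbourhood $V$ of $z^\star$ and $\gamma'>0$ such that all $K_i$ and $\phi_i$ vanish on the set

$$z\in V,\qquad |v_i|<\gamma'\quad(i<r). \tag{2.8}$$

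On this set the system coincides with the reduced system

$$\Big(F(x),\ -\tfrac12\delta^2,\ \big((\varepsilon+(1-\varepsilon)\delta)v_i\big)_{i<r},\ \delta v_r\Big).$$

Consider a step of the reduced system from a point with $\delta=\bar\delta>0$, and put $\xi=(1-\varepsilon)\bar\delta/\varepsilon$. After scaling, the coefficient of $v_i$, for $i<r$, is $(1+\xi\delta/\bar\delta)/(1+\xi)$. It tends to $1$ as $\xi\to0$ and to $\delta/\bar\delta$ as $\xi\to\infty$. The step is defined in both limits, and its lower right entries are rational in $\xi$. Hence it is defined for all but finitely many $\xi>0$.

The nodes of this step have coordinates $R_j(\xi)v_i$, where each $R_j$ is rational and has finite limits at $0$ and $\infty$. Moreover $R_s(0)=\rho_0$ and $R_s(\infty)=\rho$.

Choose $\xi_0>0$ such that the progression $\Xi=\{\xi_0\rho^l:l\in\mathbb Z\}$ avoids the exceptional values. On $\Xi$ the $R_j$ are bounded, and $|R_s|<1$ with finitely many exceptions. Each step replaces $\xi$ by $\rho\xi$. So along an orbit of the reduced system that starts with $\xi\in\Xi$, no node has $|v_i|$ larger than $C_0$ times its initial value, for $i<r$. The constant $C_0$ is independent of $\varepsilon$.

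Fix $n_0$ so large that, for the tower, the conclusion of Lemma 2.4 holds from the $n_0$-th iterate on. We also require that the $Z$-nodes from then on lie in $V$, even if their $\delta$ is multiplied by a factor in $[\frac12,2]$.

As $\varepsilon\to0$, the $n_0$-th iterate for (2.7) tends to that of the tower. Its value of $\xi$ is continuous in $\varepsilon$ and tends to infinity, so it belongs to $\Xi$ for some arbitrarily small $\varepsilon$. Fix such an $\varepsilon$, small enough. Then the orbit of the reduced system from this iterate has all its nodes in (2.8), so it is also the orbit for (2.7).

Put $u=\lambda_rv_r$. We have obtained a normal problem on a space $W\oplus_1\mathbb R$, with nonlinear part of the form

$$\big(G_W(w),\ tu+g(w)\big),\qquad |t|\le\|w\|. \tag{2.9}$$

All its iterates are defined. Near every node from the $n_0$-th iterate on, its $t$- and $u$-equations are $-\delta^2/2=0$ and $\delta u=0$. At these nodes $u=c\delta$ with a constant $c\ne0$. For $n\ge n_0$ the iterates have $\delta_n=\delta_{n_0}\rho^{n-n_0}>0$.

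*Step 3: amplification.* We apply Lemma 2.4 again, now with

$$Z=\mathbb R,\qquad F(\delta)=\tfrac12\delta^2,\qquad \psi=\delta,\qquad J=\{0\}\cup\{|\delta|\ge2\}.$$

Start at $\rho^{-N_1}$, where $N_1\ge0$ is so large that $\sigma_j\rho^{-n}\in J$ for all $j$ and all $n>N_1$. The orbit passes through $1\notin J$. We obtain a new tower, for which we reuse the letters $r,v_i,\phi_i$.

There is $N_2$ such that, from the iterate with $\delta=\rho^{N_2}$ on, all $\phi_i$ vanish near the nodes, and

$$v_1=\dots=v_{r-1}=0,\qquad v_r=c'\delta,\quad c'\neq0 .$$

The nodes form a bounded set. After a cutoff, we may assume that $\phi_i$ has compact support in $\mathbb R^i\setminus\{0\}$. Rescaling $v_i$ by the factor $\mu^{3^i}$, with $\mu$ small, makes all second derivatives as small as we wish. So we may also assume that the second partial derivatives of $(u,v)\mapsto\phi_i(u/c,v_1,\dots,v_{i-1})$ are at most $1/r$ in modulus.

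With $c'$ now fixed, choose an integer $L>1/|c'|$. Take widely spaced integers $n_0<n_1<\dots<n_L$, put $\omega_l=\delta_{n_l}$, and define

$$H_i(u,v)=\sum_{l=1}^L\omega_l^2\,\phi_i\Big(\frac{u}{c\,\omega_l},\frac{v_1}{\omega_l},\dots,\frac{v_{i-1}}{\omega_l}\Big).$$

If the gaps are large, the summands of each $H_i$ have disjoint supports. Hence $\|H''\|\le1$ in the sum norms. Append $tv+H(u,v)$ to the nonlinear part (2.9), with constant term zero. The resulting problem on $W\oplus_1\mathbb R\oplus_1\ell_1^r$ is normal, because $H''$ acts only on pairs of $(u,v)$-directions, on which the second derivatives of the other terms vanish.

Each $v_i$ has the same coefficient $\delta$ as $u$. By Lemma 2.2(b), all iterates are defined. If $n_1$ is large, $H$ vanishes near the finitely many nodes preceding the $n_0$-th iterate, so $v=0$ up to that iterate. Afterwards, by Lemma 2.2(a), the coordinates $(\delta,v)$ follow the iteration for

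$$\big(\tfrac12\delta^2,\ \delta v-H(c\delta,v)\big).$$

Call the steps with $n_l-N_1\le n<n_l+N_2$ the $l$-th window. For large gaps, induction on the nodes gives the following description.

- Outside the windows, $v_1=\dots=v_{r-1}=0$ and $H$ vanishes near the nodes, by the choice of $N_1$ and $N_2$.
- In the $l$-th window, $(\delta,v_1,\dots,v_{r-1})$ runs through $\omega_l$ times the corresponding nodes of the tower. Only the $l$-th summands act. Indeed, the argument of any other summand is $\omega_l/\omega_{l'}$ times a member of a fixed finite set, so it is zero, very small, or very large.

By Lemma 2.2(b) and (2.2), each window adds $c'$ to the value of $v_r/\delta$ at the iterates. After the last window, the iterates have norm at least

$$t+|v_r|=1-\delta_n+L|c'|\delta_n>1 .$$

This contradicts Lemma 2.3. □

*Proof of Theorem 2.1.* We may assume that the problem is normal, with $M=1$ and $\|b\|\le\eta<1/2$. Let $\eta<\eta'<1/2$. On $(X\oplus_\infty\mathbb R)\oplus_1\mathbb R$, with coordinates $(x,t,y)$, take the constant term $(b,\eta,\eta'-\eta)$ and the nonlinear part

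$$\big(G(x),\ \tfrac12t^2,\ ty+\tfrac12y^2\big).$$

This problem is normal, and its constant term has norm $\eta'$. The sum $T=t+y$ satisfies $T-\eta'-T^2/2=0$. Let $T_n$ be the iterates of this scalar equation and $T^\star$ their limit. By Lemma 2.2(a), the iterates of the whole system are $(x_n,t_n,T_n-t_n)$. Lemma 2.5 gives

$$\|x_n\|+T_n-t_n\le1-\rho^n,\qquad \|x^\star-x_n\|+(T^\star-T_n)-(t^\star-t_n)\le\rho^n .$$

As $\eta'\to1/2$, we have $T^\star\to1$, and $T_n\to1-\rho^n$ by Lemma 2.2(c). This yields (2.1). □

**Remark 2.6.** By (2.1), a Kantorovich method of order $p$ satisfies $\|x_1-x^\star\|\le CM^{p-1}\eta^p$ for small $h$, with $C$ depending only on the method. Its order therefore cannot rest on cancellations that require control of $F'''$. Quadrature-based methods gain their order from exactly such cancellations.

## 3. Semilocal Convergence Analysis II: The Maximal Order

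For $k,m\ge1$ define

$$\Omega(k,m)=\max\big\{(k_1+1)\cdots(k_m+1):\ k_i\in\mathbb Z_{\ge0},\ k_1+\dots+k_m=k\big\}. \tag{3.1}$$

We keep a Kantorovich method fixed and study its first step, from $q=0$, on systems

$$q_0-1=0,\qquad q_i-G_i(q_0,\dots,q_{i-1})=0\quad(1\le i\le n). \tag{3.2}$$

Such a system has a unique solution $q^\star$, and the step is always defined. A smooth function is *of positive type* if it vanishes at $0$ together with its gradient, and all its second partial derivatives are bounded and nonnegative. The system is of positive type if every $G_i$ is. Inequalities between vectors are meant coordinatewise.

**Lemma 3.1.** *For a system of positive type, $0\le P_s\le q^\star$.*

*Proof.* Put $\lambda_i=\varepsilon^{3^i}$. Add an unknown $y$, use the norm $\sum\lambda_i|q_i|+|y|$, and set $T=\sum\lambda_iq_i+y$. Append the equation

$$y-\big(\tfrac14-\lambda_0\big)-\Big(\tfrac12T^2-\sum_{i\ge1}\lambda_iG_i\Big)=0 .$$

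For normalized basis vectors $d,d'$, the numbers $\lambda_iG_i''(d,d')$ are nonnegative and $O(\varepsilon)$. The second derivative of the last nonlinear term at $(d,d')$ equals $1$ minus their sum. So for small $\varepsilon$ the problem is normal, with $\eta=1/4$.

The functional $T$ satisfies $T-\frac14-\frac12T^2=0$. Hence it maps the iterates $z_n$ to $t_n$, and their limit $z^\star$ to $t^\star$. Theorem 2.1 gives

$$\|z_1\|\le T(z_1),\qquad \|z^\star-z_1\|\le T(z^\star-z_1).$$

Both vectors are therefore nonnegative. □

**Lemma 3.2.** *Let $B$ be a compact box containing $0$. Let $\phi$ be smooth, with $\phi(0)=0$, $\phi'(0)=0$, and nonnegative second partial derivatives near $B$. Then $\phi$ agrees near $B$ with a function of positive type. If $\phi$ has compact support, this function can be taken as $\phi+K$, where $K$ is of positive type and vanishes near $B$.*

*Proof.* By a cutoff, it suffices to prove the second assertion. The points where $\phi$ has a negative second partial derivative lie in a compact set $E$ disjoint from $B$.

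For $q\in E$, some coordinate functional separates $q$ from $B$. So does a nearby functional $\psi$ with strictly positive coefficients. Choose a smooth $\kappa$ that vanishes near $\psi(B)$, with $\kappa''$ bounded and nonnegative, and with $\kappa''(\psi(q))>0$. Then $\kappa\circ\psi$ is of positive type, and its second partial derivatives are strictly positive near $q$. By compactness, a large multiple of a finite sum of such functions serves as $K$. □

Call a node, regarded as a position in the list of instructions, *safe* if it lies in $[0,q^\star]$ for every system of positive type. The nodes $P_0$ and $P_s$ are safe, by Lemma 3.1.

For a given system, a node $P$ and a smooth function $\phi$, let $\Lambda_P(\phi)$ be the $y$-coordinate of $P$ after appending the equation $y-\phi(q)=0$. By Lemma 2.2(b), it is linear in the data of $\phi$ requested before $P$ is formed. If $P$ is safe, and both the system and $\phi$ are of positive type, then

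$$0\le\Lambda_P(\phi)\le\phi(q^\star). \tag{3.3}$$

**Lemma 3.3.** *Let the system be of positive type, let $P$ be safe, and let $\phi$ be smooth. Assume the following for the instructions preceding the formation of $P$:*

(i) *if (I1) is used at a safe node $Q$, then $Q\ne q^\star$ and $\phi(Q)=0$;*

(ii) *if (I2) is used at a safe node $Q$, then $Q=q^\star$ or $\phi$ vanishes near $Q$.*

*Then $\Lambda_P(\phi)=0$.*

*Proof.* We first show that $\Lambda_P(g)=0$ for every smooth $g$ whose data vanish at the safe nodes, counting only requests made before $P$ is formed.

For each unsafe node, choose a system of positive type in which it lies outside the box $[0,q^\star]$. Adjoin these systems to the given one, sharing the unknown $q_0$. This does not change $\Lambda_P(g)$, and now every unsafe node is outside $B=[0,q^\star]$.

Let $\chi$ be smooth with compact support, equal to $1$ near the unsafe nodes and to $0$ near $B$. Then $(1-\chi)g$ has zero data. By Lemma 3.2, $\chi g$ is a difference of two functions of positive type that vanish at $q^\star$. Hence (3.3) gives $\Lambda_P(g)=0$.

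Return to the given system, and again let $B=[0,q^\star]$. For large $C$, the functions

$$H_\pm=C\exp\Big(\sum q_i\Big)\pm\phi$$

have positive first and second partial derivatives near $B$. In particular, $H_\pm<H_\pm(q^\star)$ on $B\setminus\{q^\star\}$.

Let $\kappa$ be smooth and convex, with $\kappa=0$ on $(-\infty,-\varepsilon]$ and $\kappa'=1$ on $[-\varepsilon/2,\infty)$. Put

$$\Gamma_\pm=\kappa\big(H_\pm-H_\pm(q^\star)\big).$$

For small $\varepsilon$, these functions vanish near every safe node other than $q^\star$, including $0$. Their second partial derivatives are nonnegative near $B$. By Lemma 3.2 we may alter them away from $B$ so that they are of positive type. Then (3.3) gives $0\le\Lambda_P(\Gamma_\pm)\le\kappa(0)\le\varepsilon$.

The function $g=\Gamma_+-\Gamma_--2\phi$ is constant near $q^\star$. By (i) and (ii), its requested data at safe nodes vanish. Thus $\Lambda_P(g)=0$ and $|2\Lambda_P(\phi)|\le\varepsilon$. Let $\varepsilon\to0$. □

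We can now determine the maximal order.

**Theorem 3.4.** *A Kantorovich method of order $p$ that uses at most $k$ values of $F$, and derivatives of any orders at no more than $m$ nodes, satisfies*

$$p\le\Omega(k,m). \tag{3.4}$$

*This holds even if (K1) is assumed only in finite-dimensional normed spaces. For all $k,m\ge1$, the bound is attained by a method that uses only first derivatives and is a Kantorovich method in all Banach spaces.*

*Proof. Step 1: a test system.* We build a system (3.2) in blocks numbered $0,\dots,k$. Block $i$ carries a linear function $u_i$ of its unknowns and a weight $w_i$. Block $0$ is $q_0$, with $u_0=q_0$ and $w_0=1$. Let $\Sigma_i$ be the sum of all unknowns in blocks $0,\dots,i$.

Suppose that blocks $0,\dots,i$ have been built. The *level* of a node is the first block, if any, in which it differs from the solution. Let $j=j(i)\le i$ be the largest level of a node used in (I2). It exists because $P_0$ has level $0$.

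Choose a smooth, compactly supported function $\Pi_i$ of blocks $0,\dots,j$ that equals $1$ near the solution and vanishes near all nodes of level at most $j$. Block $i+1$ consists of two unknowns $a,a'$, with equations

$$a-\Sigma_j\Sigma_i=0,\qquad a'-\Sigma_j\Sigma_i-\varepsilon_iu_i\Pi_i=0. \tag{3.5}$$

Set $u_{i+1}=a'-a$ and $w_{i+1}=w_i+w_j$.

A second partial derivative of $\Sigma_j\Sigma_i$ is at least $1$ if one of its two variables is in blocks $0,\dots,j$. Otherwise it vanishes, and so does the same derivative of $u_i\Pi_i$. For small $\varepsilon_i>0$, both nonlinear terms in (3.5) thus have nonnegative second partial derivatives near a box containing the solution and all nodes.

By Lemma 3.2 and induction, the system agrees near these points with a system of positive type. The two systems have the same nodes, solution and functionals $\Lambda_P$. So Lemma 3.3 applies to it.

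*Step 2: the last block is missed.* Since $u_{i+1}(q^\star)=\varepsilon_iu_i(q^\star)$, all $u_i(q^\star)$ are nonzero. We claim that

$$u_i(P)=0\ \text{ for every safe node $P$ formed after at most $i$ instructions (I1).} \tag{3.6}$$

For $i=0$, no nonzero vector is available, and $P=0$. Assume (3.6) for $i$, and let $P$ be a safe node formed after at most $i+1$ instructions (I1). By (3.5),

$$u_{i+1}(P)=\varepsilon_i\Lambda_P(u_i\Pi_i),$$

where $\Lambda_P$ refers to blocks $0,\dots,i$.

Any safe node $Q$ at which $F$ has been evaluated was formed after at most $i$ such instructions. Hence $u_i(Q)=0\ne u_i(q^\star)$, which gives (i) of Lemma 3.3. Any node used in (I2) either has level at most $j$ or agrees with the solution in blocks $0,\dots,i$. This gives (ii). So $u_{i+1}(P)=0$, and (3.6) follows. In particular,

$$u_k(P_s)=0\ne u_k(q^\star). \tag{3.7}$$

*Step 3: scaling.* For $0<\eta<1$, use the norm

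$$\|q\|_\eta=\max_i\ \eta^{w_i}\,\|\text{block $i$ of }q\|_\infty .$$

The constant term has norm $\eta$. Choose $R$ larger than all $|u_i|$ at the nodes and at the solution. Let $\zeta$ be smooth and compactly supported, with $\zeta(t)=t$ on $[-R,R]$. In (3.5), replace the factor $u_i$ by $\mu^{-1}\zeta(\mu u_i)$, where $\mu=\eta^{w_i-w_j}\le1$. This changes neither the nodes nor the solution.

On a unit vector, $\Sigma_i$ is $O(\eta^{-w_i})$, whereas $\mu u_i$ and the unknowns of blocks $0,\dots,j$ are $O(\eta^{-w_j})$. On pairs of unit vectors, the second derivatives of $\Sigma_j\Sigma_i$ and of $\mu^{-1}\zeta(\mu u_i)\Pi_i$ are therefore $O(\eta^{-w_i-w_j})=O(\eta^{-w_{i+1}})$, uniformly in $q$.

So for small $\eta$, Conditions 1.1 hold with a constant $M$ independent of $\eta$. By (3.7) and Theorem 2.1,

$$\tfrac12|u_k(q^\star)|\,\eta^{w_k}\le\|q^\star-P_s\|_\eta\le t^\star-t_1=O(\eta^p).$$

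Hence $p\le w_k$.

Let $0=l_1<\dots<l_\nu$ be the distinct levels below $k$ of the nodes used in (I2). Then $\nu\le m$. Put $l_{\nu+1}=k$. For $l_e\le i<l_{e+1}$ we have $j(i)=l_e$, so $w_{l_{e+1}}=(1+l_{e+1}-l_e)\,w_{l_e}$. Therefore

$$w_k=\prod_{e=1}^{\nu}(1+l_{e+1}-l_e)\le\Omega(k,m).$$

This proves (3.4).

*Step 4: attainment.* We include the classical argument [5], [17], [20]. Take $k_1,\dots,k_m$ attaining (3.1), and discard the zeros. One step of the method consists of successive stages. Stage $i$ evaluates $F'$ at the current point and then makes $k_i$ Newton corrections with this derivative. The corrections have the form

$$y_{l+1}=y_l-F'(y_{\pi(l)})^{-1}F(y_l),\qquad \pi(l)\le l .$$

Work in normal form, and let $\tau_l$ be the same sequence for $f$. On $[0,t^\star)$, each scalar correction is positive and no longer than Newton's. Also $f(\tau_l)\le\tau_{l+1}-\tau_l$. Hence $\tau_l$ is defined and increases to $t^\star$, even for $\eta=1/2$. This gives (K2).

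Put $\Delta_l=\tau_{l+1}-\tau_l$. We show by induction that $\|F(y_l)\|\le f(\tau_l)$ and $\|y_{l+1}-y_l\|\le\Delta_l$. The second inequality follows from the first and from $\|F'(y_{\pi(l)})^{-1}\|\le(1-\tau_{\pi(l)})^{-1}$. Taylor's formula then gives

$$\|F(y_{l+1})\|\le\big(\tau_l-\tau_{\pi(l)}+\tfrac12\Delta_l\big)\Delta_l=f(\tau_{l+1}).$$

Thus $y_l$ converges to a zero in $\overline U(0,t^\star)$, which proves (K1). Finally,

$$t^\star-\tau_{l+1}\le\frac{(t^\star-\tau_l)(t^\star-\tau_{\pi(l)})}{1-t^\star}.$$

So stage $i$ multiplies the order by $k_i+1$. □

**Corollary 3.5.** *Every Kantorovich method of order $p$ satisfies*

$$p\le2^k\qquad\text{and}\qquad p^{1/(k+m)}\le3^{1/3}.$$

*The first bound is attained by $k$ Newton steps. The second is attained by the two-step method of order three*

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).$$

*Proof.* In (3.1), use the inequalities $k_i+1\le2^{k_i}$ and $k_i+1\le3^{(k_i+1)/3}$, which hold for all nonnegative integers $k_i$. □

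**Example 3.6.** Each method below satisfies (K2), with the stated value of $\rho$, and has order larger than $2^k$.

| Method | $k$ | Order at least | $\rho$ |
|---|---|---|---|
| (NTM), and its analogue for any quadrature rule exact on linear functions [7] | 1 | 3 | 1/3 |
| Halley [8] | 1 | 3 | 1/3 |
| Chebyshev [8] | 1 | 3 | 3/8 |
| super-Halley [8] | 1 | 3 | 1/4 |
| Jarratt [10] | 1 | 4 | 1/4 |
| (NTM) followed by $z\mapsto z-F'(y_n)^{-1}F(z)$ | 2 | 5 | 2/9 |

Hence, for each of them, there is a finite-dimensional problem satisfying Conditions 1.1 on which the iteration breaks down or fails to converge to $x^\star$. In particular, no refinement of the analysis can reduce (1.3) to $M\eta<1/2$.

Finally, we show that the barrier depends on the exact constant $1/2$. The construction uses Runge–Kutta methods for root finding, as in Kizner [12].

**Proposition 3.7.** *Let $0<h_0<1/2$, and let $p$ be a positive integer. There is a method of order $p$ with $k=1$, using only first derivatives, that converges to $x^\star$ whenever Conditions 1.1 hold with $h\le h_0$.*

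*Proof.* Take an explicit Runge–Kutta method of order $p$. Apply $L$ equal steps of it on $[0,1]$ to

$$y'=-F'(y)^{-1}F(x),\qquad y(0)=x,$$

and take the result as the next iterate. This is a method with $k=1$. For $f$ it integrates $t'=1/(1-Mt)$ over an interval of length $\eta$, with error $O(\eta^{p+1})$.

Consider a normal problem with $\eta=\|b\|\le h_0$, and fix $R$ with $1-\sqrt{1-2h_0}<R<1$. The exact solution satisfies $\|y'\|\le\eta/(1-\|y\|)$ and $F(y(\theta))=(1-\theta)F(0)$. So it stays in $\overline U(0,t^\star)$ and ends at $x^\star$.

On $\overline U(0,R)$, the vector field is bounded by $\eta/(1-R)$ and has Lipschitz constant $\eta/(1-R)^2$. The local error is therefore $O(\eta^2/L^2)$. For large $L$, the discrete Gronwall inequality shows that all stages stay in this ball and that

$$\|x_1-x^\star\|\le C\eta^2/L .$$

Here $C$ and the required size of $L$ depend only on $h_0$, $R$ and the Runge–Kutta coefficients.

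At $x_1$ we may use the constants $M_1=1/(1-R)$ and $\eta_1=2\|x_1-x^\star\|/(1-R)$. Also $\eta=\|x^\star-G(x^\star)\|\le\frac32\|x^\star\|$. Thus $L$ can be fixed, independently of the problem, so that

$$M_1\eta_1\le h_0,\qquad M_1\|x_1-x^\star\|<1,\qquad \|x_1-x^\star\|\le\tfrac12\|x_0-x^\star\| .$$

The hypotheses then hold at $x_1$, with the same zero $x^\star$. Induction completes the proof. □

**Remark 3.8.** Definition 1.2 excludes memory, branching, the use of norms, and divided differences. The norms that we construct are not Euclidean, so we make no claim about methods required to converge only in Hilbert spaces. The proofs do not give the value of the best constant for any method in Example 3.6.

## Conclusion

For the methods of Definition 1.2 that satisfy (K2), convergence under Kantorovich's condition in all norms forces majorization by Kantorovich's polynomial. As a consequence, their maximal order is exactly $\Omega(k,m)$, and the two-step Newton method of order three has the largest efficiency index among them. Any faster method of this kind with the same evaluations needs a smaller constant than $1/2$ or an additional hypothesis, as in (1.3).

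## References

1. Argyros, I.K. & Hilout, S.: On the semilocal convergence of a Newton-type method of order three. *J. Korean Soc. Math. Educ. Ser. B: Pure Appl. Math.* **17** (2010), 1–27.
2. Butcher, J.C.: Coefficients for the study of Runge–Kutta integration processes. *J. Austral. Math. Soc.* **3** (1963), 185–201.
3. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026).
4. Colbrook, M.J.: Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026).
5. Dennis, J.E., Jr.: On the Kantorovich hypothesis for Newton's method. *SIAM J. Numer. Anal.* **6** (1969), 493–507.
6. Deuflhard, P. & Heindl, G.: Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **16** (1979), 1–10.
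7. Frontini, M. & Sormani, E.: Third-order methods from quadrature formulae for solving systems of nonlinear equations. *Appl. Math. Comput.* **149** (2004), 771–782.
8. Gutiérrez, J.M. & Hernández, M.A.: A family of Chebyshev–Halley type methods in Banach spaces. *Bull. Austral. Math. Soc.* **55** (1997), 113–130.
9. Jang, U. & Ryu, E.K.: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026).
10. Jarratt, P.: Some fourth order multipoint iterative methods for solving equations. *Math. Comp.* **20** (1966), 434–437.
11. Kantorovich, L.V. & Akilov, G.P.: *Functional analysis.* Pergamon Press, Oxford, 1982.
12. Kizner, W.: A numerical method for finding solutions of nonlinear equations. *J. Soc. Indust. Appl. Math.* **12** (1964), 424–428.
13. Kraaijevanger, J.F.B.M.: Contractivity of Runge–Kutta methods. *BIT* **31** (1991), 482–528.
14. Kung, H.T. & Traub, J.F.: Optimal order of one-point and multipoint iteration. *J. ACM* **21** (1974), 643–651.
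15. Ling, Y. & Xu, X.: Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle. arXiv:1212.0719 (2012).
16. McLachlan, R.I., Modin, K., Munthe-Kaas, H. & Verdier, O.: B-series methods are exactly the affine equivariant methods. *Numer. Math.* **133** (2016), 599–622.
17. Potra, F.A. & Pták, V.: *Nondiscrete induction and iterative processes.* Pitman, Boston, 1984.
18. Shamanskii, V.E.: A modification of Newton's method. *Ukrainian Math. J.* **19** (1967), 118–122.
19. Spijker, M.N.: Contractivity in the numerical solution of initial value problems. *Numer. Math.* **42** (1983), 271–290.
20. Traub, J.F.: *Iterative methods for the solution of equations.* Prentice-Hall, Englewood Cliffs, 1964.
21. Weerakoon, S. & Fernando, T.G.I.: A variant of Newton's method with accelerated third-order convergence. *Appl. Math. Lett.* **13** (2000), 87–93.
22. Wu, Q. & Zhao, Y.: Third-order convergence theorem by using majorizing function for a modified Newton method in Banach space. *Appl. Math. Comput.* **175** (2006), 1515–1524.
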